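# How short can the generalization proof for algorithm configuration be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, DeBlasio, Dick, Kingsford, Sandholm, and Vitercik bounded the pseudo-dimension of every algorithm family whose performance on each instance is a piecewise-structured function of its parameters. Their proof partitions the parameter space, applies Sauer's lemma at two levels, and solves an implicit inequality. We give a direct proof that uses no auxiliary result. We write a shattered sample as a table of bits, erase ones in a single right-to-left pass, and observe that the rows become sparse while remaining distinct. This proves the full theorem, with smaller constants and without the logarithmic factor in the dimensions. The resulting bound is optimal up to an absolute constant.

## 1 Introduction

The parameters of an algorithm are often chosen by trying them on past instances of a problem. To trust that choice, one needs enough instances for average performance to predict future performance. Following the learning-theoretic model of Gupta and Roughgarden [2017], Balcan et al. [2019] gave a general bound on how many suffice. Their hypothesis is that, on each instance, $k$ *boundary functions* cut the parameter space into regions, and performance on each region is given by a simple *piece function*. This covers algorithms for sequence alignment, clustering, integer programming, and mechanism design. We ask:

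> *How little machinery does this guarantee need?*

The simplest earlier proof we know is the streamlined one of Balcan et al. [2021], which follows the plan of the original. Given $D$ instances, it overlays all of their boundaries. It counts the resulting regions using Sauer's lemma [Sauer, 1972] and an estimate for binomial sums, and then uses both again to count labelings within each region. This gives an inequality with $D$ on one side and $\ln D$ on the other, which a further lemma solves.

Our proof replaces the nested counts with one encoding. Each of the $2^D$ labelings receives its own small set of marks, and a one-line count of small sets gives an inequality that is linear in $D$. We never count regions, and we invoke neither Sauer's lemma nor an inversion lemma.

The technique has a long history in extremal set theory. Erasing a one unless this creates a duplicate is *down-shifting*, which Alon [1983] and Frankl [1983] used to prove Sauer's lemma. The usual version of that argument shifts until the family is closed under subsets, and checks that no shift creates a shattered set. We need neither step. We use a single pass in a fixed order, which is tied to the *order shattering* of Anstee, Rónyai, and Sali [2002]. Sali and Yan [2026] prove that such a pass produces exactly the order-shattered sets. An earlier algebraic form is due to Mészáros; see Moran and Rashtchian [2015, Theorem 3.2]. The walk in our Claim 3.2 is a direct proof of the small part of this connection that we need. Our contribution is to apply it to one table with the boundary values placed *before* the labels, so that the same walk controls both the boundary functions and the piece functions.

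Sharper bounds than those of Balcan et al. are known for particular structures, including rational functions [Bartlett, Indyk, and Wagner, 2022] and Pfaffian functions [Balcan, Nguyen, and Sharma, 2024]. The case of constant pieces is close to the multi-instance bound of Sabato and Tishby [2012]. The improved order of growth below can also be extracted from the original argument by retaining the denominators in Sauer's bound, so our main claim concerns the proof.

### 1.1 The guarantee

Let $\mathcal F$ and $\mathcal G$ be the classes of piece and boundary functions. Write $d_{\mathcal F^*}$ for the pseudo-dimension of the dual of $\mathcal F$, write $d_{\mathcal G^*}$ for the VC-dimension of the dual of $\mathcal G$, and put $d=d_{\mathcal F^*}+d_{\mathcal G^*}$. The main theorem of Balcan et al. [2019, Theorem 3.1] states that the class $\mathcal Q$ of performance functions satisfies

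$$\operatorname{Pdim}(\mathcal Q)\le 4d\ln(4ekd). \tag{1}$$

The 2021 version states the bound as $O(d\ln d+d_{\mathcal G^*}\ln k)$. Under the same hypotheses, we prove

$$\operatorname{Pdim}(\mathcal Q)\le 2d_{\mathcal F^*}\ln(4e)+2d_{\mathcal G^*}\ln(4ek). \tag{2}$$

For $d\ge1$, the right side of (2) is at most half that of (1), and for $d=0$ it is zero. It is also $O(d+d_{\mathcal G^*}\ln k)$. Thus (2) implies both versions.

## 2 Notation, problem statement, and definitions from learning theory

### 2.1 Problem statement

Let $\mathcal Y$ be a set of problem instances. A parameter setting determines a function $q:\mathcal Y\to\mathbb R$ recording performance on each instance, and $\mathcal Q$ is the class of these functions. The goal is to bound the number of independent samples after which the sample average of every $q\in\mathcal Q$ is close to its expectation.

### 2.2 Learning theory definitions

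**Definition 2.1** (Pseudo-dimension [Pollard, 1984]). A class $\mathcal H\subseteq\mathbb R^{\mathcal X}$ *shatters* $x_1,\dots,x_s$ with *targets* $z_1,\dots,z_s$ if the vector $(\mathbb I_{\{h(x_i)>z_i\}})_{i\le s}$ takes all $2^s$ values as $h$ ranges over $\mathcal H$. The supremum of such $s$ is $\operatorname{Pdim}(\mathcal H)$. For binary classes it is called the VC-dimension.

**Definition 2.2** (Dual class [Assouad, 1983]). The *dual* of $\mathcal H\subseteq\mathbb R^{\mathcal X}$ is the class $\mathcal H^*$ of evaluation maps $h\mapsto h(x)$, one for each $x\in\mathcal X$.

For $\mathcal G\subseteq\{0,1\}^{\mathcal Q}$ and $\mathcal F\subseteq\mathbb R^{\mathcal Q}$, let $d_{\mathcal G^*}=\operatorname{VCdim}(\mathcal G^*)$ and $d_{\mathcal F^*}=\operatorname{Pdim}(\mathcal F^*)$. We assume both are finite, since otherwise there is nothing to prove. Written out, the definitions say the following, where $q$ ranges over $\mathcal Q$.

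- **(G)** If $g_1,\dots,g_s\in\mathcal G$ and $(g_i(q))_{i\le s}$ takes all $2^s$ values, then $s\le d_{\mathcal G^*}$.
- **(F)** If $f_1,\dots,f_s\in\mathcal F$ and $(\mathbb I_{\{f_i(q)>z_i\}})_{i\le s}$ takes all $2^s$ values for some fixed targets $z_i$, then $s\le d_{\mathcal F^*}$.

The functions in either list are automatically distinct, because two thresholds of the same function cannot produce all four pairs of bits.

## 3 General theorem

We first recall the structural hypothesis.

**Definition 3.1** (Piecewise decomposability [Balcan et al., 2019]). Let $k\ge1$, $\mathcal G\subseteq\{0,1\}^{\mathcal Q}$, and $\mathcal F\subseteq\mathbb R^{\mathcal Q}$. The dual class $\mathcal Q^*$ is *$(\mathcal F,\mathcal G,k)$-piecewise decomposable* if each $y\in\mathcal Y$ has boundary functions $g^{(1)},\dots,g^{(k)}\in\mathcal G$ and piece functions $f_{\boldsymbol b}\in\mathcal F$, indexed by $\boldsymbol b\in\{0,1\}^k$, such that

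$$q(y)=f_{(g^{(1)}(q),\dots,g^{(k)}(q))}(q)\qquad\text{for all }q\in\mathcal Q.$$

**Theorem 3.1** (Main theorem). *Let $\mathcal Q\subseteq\mathbb R^{\mathcal Y}$. If $\mathcal Q^*$ is $(\mathcal F,\mathcal G,k)$-piecewise decomposable, then*

$$\operatorname{Pdim}(\mathcal Q)\le 2d_{\mathcal F^*}\ln(4e)+2d_{\mathcal G^*}\ln(4ek).$$

*Proof.* Suppose $\mathcal Q$ shatters $y_1,\dots,y_D$ with targets $z_1,\dots,z_D$. Choose one function $q$ for each of the $2^D$ labelings, and give it a row in a table. The first $kD$ columns, the *boundary columns*, hold the values at $q$ of the boundary functions of $y_1,\dots,y_D$. The last $D$ columns, the *label columns*, hold the bits $\mathbb I_{\{q(y_i)>z_i\}}$. The rows are distinct.

Visit the columns once, from right to left. In column $j$, keep a 1 if its row has a *twin*, meaning a row that currently differs from it in column $j$ alone. Change all other 1s in that column to 0. Twins are left unchanged, so the rows stay distinct.

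Call the surviving 1s *marks*, and call the bits of the original table *entries*. When column $j$ is visited, the columns up to $j$ are untouched and those after $j$ are final. Therefore:

> $(\ast)$ A row with a mark in column $j$ has entry 1 there. Its twin for that column has entry 0 there, the same entries to the left of $j$, and the same marks to the right of $j$.

**Claim 3.2.** *Each row has at most $d_{\mathcal G^*}$ marks in boundary columns and at most $d_{\mathcal F^*}$ marks in label columns.*

*Proof of Claim 3.2.* Let $S$ be a nonempty set of columns in which row $r$ has marks. Starting in row $r$, walk through $S$ from left to right. At each column, either stay in the current row to get entry 1, or move to its twin to get entry 0. By $(\ast)$, a move changes neither the entries behind us nor the marks ahead. Hence every pattern in $\{0,1\}^S$ occurs as the entries of some row that has the same entries as $r$ before the first column of $S$.

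If $S$ consists of boundary columns, (G) gives $|S|\le d_{\mathcal G^*}$. If $S$ consists of label columns, all the rows reached have the same boundary entries as $r$. For each $i$, a single piece function $f_i$ then satisfies $q(y_i)=f_i(q)$ on all these rows, and (F) gives $|S|\le d_{\mathcal F^*}$. □

Put $c=4e$. Give each boundary column weight $1/(ck)$, each label column weight $1/c$, and each set of columns the product of its members' weights. The rows have $2^D$ distinct sets of marks, whose total weight is at most that of all sets of columns. By Claim 3.2,

$$2^D\,(ck)^{-d_{\mathcal G^*}}\,c^{-d_{\mathcal F^*}}\;\le\;\Big(1+\frac1{ck}\Big)^{kD}\Big(1+\frac1c\Big)^{D}\;\le\; e^{2D/c}.$$

Taking logarithms gives $(\ln2-2/c)\,D\le d_{\mathcal F^*}\ln c+d_{\mathcal G^*}\ln(ck)$, and $\ln 2-2/c=0.509\ldots>1/2$. □

Figure 1 shows the pass on a small table.

$$
\begin{array}{cc|cc}
0&0&0&0\\
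0&0&0&1\\
1&0&1&1\\
1&1&1&0
\end{array}
\qquad\longrightarrow\qquad
\begin{array}{cc|cc}
0&0&0&0\\
0&0&0&\mathbf 1\\
\mathbf 1&0&0&0\\
0&\mathbf 1&0&0
\end{array}
$$

*Figure 1: Entries (left) and marks (right) for $D=2$ and $k=1$. Boundary columns precede the bar. The marks in rows 2, 3, and 4 survive because of twins in rows 1, 1, and 3, respectively.*

The sample-size form of the theorem follows by the usual substitution. We quote the uniform convergence bound of Pollard [1984] in the form used by Balcan et al. [2019, Equation (1)], under the usual measurability assumptions. Let $\mathcal Q\subseteq[0,1]^{\mathcal Y}$ have pseudo-dimension at most $C$, and let $\epsilon,\delta\in(0,1)$. Given at least

$$\frac{8}{\epsilon^2}\left(C\ln\frac{8}{\epsilon^2}+\frac14\ln\frac1\delta\right)$$

independent samples from any distribution, with probability at least $1-\delta$ every $q\in\mathcal Q$ has sample average within $\epsilon$ of its expectation. By Theorem 3.1 we may take $C$ to be the right side of (2). Taking the larger value in (1) gives Theorem 1.1 of Balcan et al. [2019].

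### 3.1 The theorem on representative function classes

We consider two extreme cases. The first shows that the theorem contains the polynomial growth of VC classes, so any proof must establish or import some form of Sauer's lemma. In our proof, the erasing pass does this work.

**Remark 3.1.** Let $A\subseteq\{0,1\}^k$ be nonempty with VC-dimension $v$, and put $D=\lfloor\log_2|A|\rfloor$. Let $\mathcal Q$ be all binary functions on $D$ points, and assign them distinct words of $A$. Use the $k$ coordinates of the assigned word as boundary functions. They determine $q$, so the pieces can be constant. Then $d_{\mathcal F^*}=0$ and $d_{\mathcal G^*}\le v$. Since $|A|<2^{D+1}$, either (1) or (2) bounds $|A|$ by a polynomial in $k$ of degree $O(v)$.

The second case, a standard binary encoding, shows that only the constants in Theorem 3.1 can be improved.

**Theorem 3.3.** *For all integers $a,b\ge0$ and $k\ge1$, there is a class $\mathcal Q$ with an $(\mathcal F,\mathcal G,k)$-piecewise decomposable dual such that $d_{\mathcal F^*}\le a$, $d_{\mathcal G^*}\le b$, and*

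$$\operatorname{Pdim}(\mathcal Q)=a+b\lfloor\log_2(k+1)\rfloor.$$

*Proof.* Put $t=\lfloor\log_2(k+1)\rfloor$. Let $\mathcal Y$ consist of points $x_1,\dots,x_a$ and $b$ further blocks of $t$ points each. The class $\mathcal Q=\{0,1\}^{\mathcal Y}$ has pseudo-dimension $a+bt$. Let $n_i(q)\in\{0,\dots,k\}$ be the integer whose binary digits are the values of $q$ on block $i$.

Let $\mathcal G$ consist of the zero function and the thresholds $\mathbb I_{\{n_i(q)\ge s\}}$ for $1\le i\le b$ and $1\le s\le k$. Let $\mathcal F$ consist of the constants $0,1$ and the maps $q\mapsto q(x_j)$. For $y$ in block $i$, the $k$ thresholds on $n_i$ determine $q(y)$, so constant pieces suffice. For $y=x_j$, use zero boundary functions and the piece $q\mapsto q(x_j)$.

A set shattered by either dual class contains no constant function, so $d_{\mathcal F^*}\le a$. A set shattered by $\mathcal G^*$ also contains at most one threshold per block, so $d_{\mathcal G^*}\le b$. □

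Since $t\ge1$ and $k<2^{t+1}$, we have $2\ln(4ek)<8t$. Also $2\ln(4e)<8$. Thus Theorem 3.1 is optimal to within a factor of 8 for all values of its three parameters.

## 4 Applications

Theorem 3.1 has the same hypotheses as (1), so it can replace (1) in every application. We record the most common case. If several parameter vectors give the same performance function, we fix one representative.

**Corollary 4.1.** *Suppose the parameters lie in $\mathbb R^p$, and on each instance performance is piecewise affine with $k$ halfspace indicators as boundary functions. Then $\operatorname{Pdim}(\mathcal Q)\le 2p\ln(16e^2k)$. If the pieces are constant, then $\operatorname{Pdim}(\mathcal Q)\le 2p\ln(4ek)$.*

*Proof.* Any $p+1$ affine functions $h_i$ on $\mathbb R^p$ satisfy an identity $\sum_i\lambda_ih_i=\gamma$ with $\lambda\ne0$ and $\gamma$ constant. After negating if necessary, either $\gamma<0$, or $\gamma=0$ and some $\lambda_i>0$. In both cases, there is no point at which $h_i>0$ holds for exactly those $i$ with $\lambda_i>0$. Hence $d_{\mathcal G^*}\le p$ and $d_{\mathcal F^*}\le p$. Constant pieces have $d_{\mathcal F^*}=0$. Now apply Theorem 3.1. □

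For example, a neutral affine maximizer with $n$ agents and $m\ge2$ alternatives selects the alternative $j$ maximizing $\sum_i\mu_iv_i(j)$, where the weights $\mu_i$ are the parameters and the values $v_i(j)$ are the instance. With ties broken by index, $\binom m2$ halfspace tests determine the outcome and hence the social welfare. Corollary 4.1 bounds the pseudo-dimension by $2n\ln(2em^2)$, compared with $4(n+1)\ln(4em^2(n+1))$ in Balcan et al. [2019, Corollary 4.20].

## 5 Conclusion

We proved the pseudo-dimension bound for piecewise-structured algorithms directly from the definitions. One erasing pass gives each labeling a distinct set of marks, and one walk shows that these sets are small. Placing the boundary columns first keeps the piece functions fixed during the walk through the labels, which makes a separate count of regions unnecessary. The resulting bound implies both versions of the theorem of Balcan et al. and is tight up to a constant factor.
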